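# The price of anarchy in nonatomic congestion games with interfering resources

Claude

*Autonomous unpublished manuscript*

### Abstract

We study nonatomic congestion games in which all congestible resources share one nondecreasing congestion function, evaluated at a resource's own utilization plus interference from the others. Suppose that the interference weights into and out of each resource sum to at most $\sigma$. We show that the pseudo-approximation factor 2 of Roughgarden and Tardos becomes exactly $1+1/(1-\sigma)$ for $\sigma<1$, and infinite for $\sigma\ge1$. For polynomials of degree at most $d$ with nonnegative coefficients, the price of anarchy is exponential in $d$ for every $\sigma>0$. Games with two congestible resources give its exact value, and the exact pseudo-approximation factor, when $\sigma\ge1$ and $d\ge2$. For every $\sigma$, they give both quantities up to a relative error that is below 2.5% for $d=4$ and decays exponentially in $d$. When interference is described by an undirected graph with unit weights, we determine both quantities for every graph and every degree.

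*JEL classification:* C61; C72

*Keywords:* Nonatomic games; Congestion games; Nonseparable costs; Interference; Price of anarchy

## 1. Introduction

In a nonatomic congestion game, a continuum of players compete for resources that become more expensive with use. The standard example is the traffic model of Wardrop (1952). When the cost of a resource depends only on its own utilization, two kinds of efficiency guarantees are known. The price of anarchy is $4/3$ for affine costs and $\Theta(d/\ln d)$ for polynomials of degree $d$ with nonnegative coefficients. For arbitrary nondecreasing costs, an equilibrium is no more expensive than an optimum that serves twice as many players (Roughgarden and Tardos, 2002, 2004; Roughgarden, 2003).

Correa et al. (2008) derived both kinds of guarantees from one parameter $\beta$ of the cost functions. The price of anarchy is at most $1/(1-\beta)$, and $1+\beta$ times as many players suffice. Their theorem covers nonseparable costs that form a monotone operator, in which case $\beta\le1$. As motivation, they mention stop signs, bus stops, and interference between wireless cells.

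These examples share a structure: part of the traffic on one resource adds to the load of another. We ask how far the two guarantees extend to costs of this kind, assuming a common congestion function. They turn out to behave very differently. The pseudo-approximation bound degrades continuously, up to a sharp threshold. The price of anarchy becomes exponential in the degree under arbitrarily weak interference.

Earlier bounds for nonseparable costs do not answer the question. Chau and Sim (2003) and Perakis (2007) assume a positive semidefinite Jacobian, and Han et al. (2014) refine bounds of that type. We show that every nontrivial interference pattern violates this assumption once the degree is large. Closest to our work are two specific models. Lazar et al. (2017, 2018) carried the $\beta$-approach beyond monotone operators, for two vehicle classes that share each road. Farzad et al. (2008) obtained a price of anarchy of $(d+1)^{d+1}$ when each player is delayed only by those of higher priority. Graphical and spatial congestion games (Bilò et al., 2011; Ahmad et al., 2010) are atomic, and their graphs connect players rather than resources.

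Section 2 defines the model. Section 3 gives the exact pseudo-approximation factor for arbitrary congestion functions. Section 4 treats polynomials. Our main result, in Section 4.1, is that among patterns of bounded total interference, a single junction of a minor and a major road is the worst, either exactly or up to a small explicit factor. Section 4.2 solves the problem for every unweighted interference graph. Section 5 discusses the assumptions and what remains open.

## 2. Nonatomic congestion games with interference

We use the framework of Correa et al. (2008). There is a finite set $A$ of resources, and there are finitely many player types. Each type has a positive mass and finitely many strategies. A strategy $S$ consumes resource $a$ at rate $r_{a,S}\ge0$. If a mass $x_S$ of players selects $S$, the utilization of $a$ is $x_a:=\sum_S r_{a,S}x_S$. Given resource costs $c_a(x)$, strategy $S$ costs $\sum_a r_{a,S}c_a(x)$, and the social cost is $C(x):=\langle c(x),x\rangle$.

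The congestible resources are called *cells*. An *interference matrix* $N$ is a nonnegative matrix with zero diagonal, indexed by the cells. The *load* and the cost of a cell $a$ are

$$\ell_a(x):=x_a+\sum_{a'}N_{aa'}x_{a'}\qquad\text{and}\qquad c_a(x):=b_a+f(\ell_a(x)).$$

Here $b_a\ge0$, and the *congestion function* $f:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is continuous, nondecreasing, and common to all cells. Every other resource has a constant cost $b_a\ge0$. By adjusting the fixed costs $b_a$, we may assume that $f(0)=0$. A game has *degree $d$* if $f$ is a polynomial of degree at most $d$ with nonnegative coefficients. We call $N$ *$\sigma$-bounded* if all its row and column sums are at most $\sigma$.

In an equilibrium $x^{\rm EQ}$, every player uses a cheapest strategy available to its type. Equilibria exist because costs are continuous (Schmeidler, 1973). For $\lambda\ge1$, let $y^{\rm OPT}$ be a social optimum of the same game with $\lambda$ times as many players of each type. Since $y^{\rm OPT}/\lambda$ is feasible for the original game, the equilibrium condition gives

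$$\lambda\,C(x^{\rm EQ})\le\langle c(x^{\rm EQ}),y^{\rm OPT}\rangle. \tag{1}$$

For a class of games, let $\Phi(\lambda)$ be the infimum of $C(y^{\rm OPT})/C(x^{\rm EQ})$ over its games and their equilibria of positive cost. The *price of anarchy* of the class is $1/\Phi(1)$. Its *pseudo-approximation factor* is $\inf\{\lambda\ge1:\Phi(\lambda)\ge1\}$.

From now on, sums over $a$ range over the cells, and $z_+:=\max\{z,0\}$.

## 3. A graphical proof for arbitrary congestion functions

Correa et al. (2008) compare two rectangles on each resource. With interference, a cell can be heavily loaded while hosting few players, so the comparison fails cell by cell. It can be recovered by cutting the picture into horizontal slices and summing each slice over all cells.

**Theorem 3.1.** *If $N$ is $\sigma$-bounded with $\sigma<1$, then all nonnegative vectors $v$ and $x$ satisfy*

$$\langle c(v),x\rangle\le C(x)+\frac{C(v)}{1-\sigma}.$$

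**Proof.** Since $\ell_a(x)\ge x_a$,

$$\langle c(v),x\rangle-C(x)\le\sum_a x_a\big(f(\ell_a(v))-f(x_a)\big)_+ .$$

A positive term is the area of a rectangle of width $x_a$ between the heights $f(x_a)$ and $f(\ell_a(v))$. This rectangle lies between the vertical axis and the graph of $f$, so its area is at most $\int_0^{\ell_a(v)}t\,df(t)$. With $V_t:=\{a:\ell_a(v)>t\}$, we obtain

$$\langle c(v),x\rangle-C(x)\le\int_0^\infty t\,|V_t|\,df(t). \tag{2}$$

Fix $t$, and write $v_a=u_a+z_a$ with $u_a:=\min\{v_a,t\}$. The vector $z$ is supported on $V_t$. Every $a\in V_t$ satisfies

$$(1-\sigma)t\le u_a+(Nz)_a .$$

This is clear if $u_a=t$. Otherwise $z_a=0$, and $t<\ell_a(v)\le u_a+\sigma t+(Nz)_a$. Summing over $V_t$ and using the column sums of $N$ gives

$$(1-\sigma)\,t\,|V_t|\le\sum_{a\in V_t}(u_a+\sigma z_a)\le\sum_{a\in V_t}v_a .$$

The integral of the last sum with respect to $df(t)$ is $\sum_a v_af(\ell_a(v))\le C(v)$. Together with (2), this proves the claim. $\square$

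In the terminology of Correa et al., the theorem says that $\beta\le1/(1-\sigma)$. This yields no bound on the price of anarchy, but their pseudo-approximation argument still applies.

**Corollary 3.2.** *The pseudo-approximation factor of games with a $\sigma$-bounded interference matrix is $1+1/(1-\sigma)$ if $\sigma<1$, and infinite if $\sigma\ge1$.*

For the upper bound, (1) and Theorem 3.1 give $\Phi(\lambda)\ge\lambda-1/(1-\sigma)$. The matching examples appear in Section 4.1. The case $\sigma=0$ is due to Roughgarden and Tardos (2002, 2004).

## 4. Polynomial congestion functions

For an integer $d\ge1$, put

$$s_d:=(d+1)^{1/d},\qquad \beta_d:=\frac{d}{(d+1)s_d}.$$

The number $\beta_d$ is the value of $\beta$ for separable polynomials of degree $d$ (Correa et al., 2004). It tends to 1, and it is increasing because the derivative of $\ln\beta_d$ with respect to $d$ is $\ln(d+1)/d^2$. For $M>0$, define

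$$\varphi_M(\lambda):=\begin{cases}\lambda-\beta_dM&\text{if }\lambda\ge M/s_d,\\ \lambda^{d+1}/M^d&\text{otherwise.}\end{cases}$$

This function increases with $\lambda$ and decreases with $M$. A class with $\Phi=\varphi_M$ has price of anarchy $\Pi_d(M)$ and pseudo-approximation factor $R_d(M)$, where

$$\Pi_d(M):=\begin{cases}(1-\beta_dM)^{-1}&\text{if }M\le s_d,\\ M^d&\text{otherwise,}\end{cases}\qquad R_d(M):=\begin{cases}1+\beta_dM&\text{if }M\le(d+1)s_d,\\ M^{d/(d+1)}&\text{otherwise.}\end{cases}$$

Separable games correspond to $M=1$. The next two lemmas reduce our task to finding the right $M$. For $j\ge1$, write

$$W_j(v,x):=\sum_a x_a\ell_a(v)^j,\qquad C_j(x):=W_j(x,x).$$

We call a number $M_j$ *valid in degree $j$* for $N$ if

$$(j+1)W_j(v,x)\le C_j(x)+jM_jC_j(v)\qquad\text{for all }v,x\ge0. \tag{3}$$

The first lemma is a standard two-parameter smoothness argument (see Roughgarden, 2015).

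**Lemma 4.1.** *Suppose that, for $j=1,\dots,d$, the number $M_j$ is valid in degree $j$ for $N$ and $\beta_jM_j\le\beta_dM$. Then every game of degree $d$ with matrix $N$ satisfies $C(y^{\rm OPT})\ge\varphi_M(\lambda)C(x^{\rm EQ})$.*

**Proof.** Let $\theta\ge1$. Applying (3) to $v$ and $\theta s_jx$ gives

$$\theta W_j(v,x)\le\theta^{j+1}C_j(x)+\beta_jM_jC_j(v)\le\theta^{d+1}C_j(x)+\beta_dMC_j(v).$$

Sum these inequalities with the coefficients of $f$, and add $\theta\langle b,x\rangle\le\theta^{d+1}\langle b,x\rangle$. By (1),

$$(\theta\lambda-\beta_dM)\,C(x^{\rm EQ})\le\theta^{d+1}C(y^{\rm OPT}).$$

The choice $\theta=\max\{1,M/(s_d\lambda)\}$ proves the claim. $\square$

A set $P$ of cells is *independent* if $N_{aa'}=0$ for all $a,a'\in P$.

**Lemma 4.2.** *Let $P$ be independent, let $v\ge0$ satisfy $C_d(v)>0$, and suppose that $M:=\sum_{a\in P}\ell_a(v)^{d+1}/C_d(v)$ is positive. For every $\lambda\ge1$, some game with matrix $N$ and $f(t)=t^d$ has an equilibrium of positive cost with $C(y^{\rm OPT})\le\varphi_M(\lambda)C(x^{\rm EQ})$.*

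**Proof.** Let $x_a:=\ell_a(v)$ on $P$ and $x_a:=0$ elsewhere. Then $W_d(v,x)=C_d(x)=MC_d(v)$. Put $\xi:=\min\{1/(s_d\lambda),1/M\}$.

The game has one type of mass 1, and its cells have no fixed costs. The first strategy consumes the cells at rates $v$. The second consumes them at rates $\xi x$ and also pays the constant $(1-\xi M)C_d(v)$. If everyone uses the first strategy, both cost $C_d(v)$, so this is an equilibrium. Assigning a mass $\lambda$ to the second strategy costs

$$\big(\lambda(1-\xi M)+M(\lambda\xi)^{d+1}\big)C_d(v)=\varphi_M(\lambda)C_d(v).\qquad\square$$

Suppose that $N$ is the adjacency matrix of a disjoint union of cliques. Then each clique acts as a single resource, and the game is separable in disguise. We call such a matrix *trivial*. The separable bounds extend to no other matrix.

**Theorem 4.3.** *For every nontrivial $N$, there is $\gamma>1$ such that, for all large $d$, games of degree $d$ with matrix $N$ have price of anarchy at least $\gamma^d$ and pseudo-approximation factor greater than 2.*

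**Proof.** We find a cell $a$ and a vector $v$ with $v_a<\ell_a(v)=1$, such that every other cell in the support of $v$ has load less than 1. Unspecified entries of $v$ are zero.

- If some $N_{aa'}>1$, take $v_{a'}=1/N_{aa'}$.
- If some $N_{aa'}>0$ has $N_{a'a}<1$, take $v_{a'}=q$ and $v_a=1-N_{aa'}q$ for a small $q>0$.
- Otherwise, $N$ is the adjacency matrix of an undirected graph. Being nontrivial, the graph has an induced path $a',a,a''$. Take $v_{a'}=v_{a''}=1/2$.

In each case, $C_d(v)\to v_a<1$ as $d\to\infty$. Lemma 4.2 with $P=\{a\}$ therefore applies with $M\ge\gamma$, for some fixed $\gamma>1$ and all large $d$. For large $d$, we have $\Pi_d(\gamma)=\gamma^d$ and $R_d(\gamma)=1+\beta_d\gamma>2$. $\square$

Monotone operators admit the factor 2 (Correa et al., 2008, Theorem 4.2). Hence the cost operators of these examples are not monotone.

### 4.1. Bounded total interference

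Fix $\sigma>0$. The *junction* has two cells, with $N_{12}=\sigma$ and $N_{21}=0$. Cell 1 is a minor road, delayed by the traffic on the major road, cell 2. For $0\le q\le1/\sigma$, the vector $v=(1-\sigma q,q)$ has loads $(1,q)$. Lemma 4.2 with $P=\{1\}$ thus applies with $M$ equal to

$$\Lambda_d(\sigma):=\max_{0\le q\le1/\sigma}\frac1{1-\sigma q+q^{d+1}}=\begin{cases}(1-\beta_d\sigma^{1+1/d})^{-1}&\text{if }\sigma^{d+1}\le d+1,\\ \sigma^{d+1}&\text{otherwise.}\end{cases} \tag{4}$$

The maximum is attained at $q=\min\{(\sigma/(d+1))^{1/d},1/\sigma\}<1$. The value $\Lambda_d(\sigma)$ is nondecreasing in both $d$ and $\sigma$, and it is at least $\max\{1,\sigma^{d+1}\}$.

We now show that no $\sigma$-bounded matrix is much worse than the junction. The error is measured by

$$\mu_1:=2,\qquad\mu_2:=\tfrac43,\qquad\mu_3:=\tfrac98,\qquad\mu_d:=1+\tfrac12\,3^{-d}\quad(d\ge4).$$

We begin with affine costs.

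**Lemma 4.4.** *The number $\max\{2,\sigma^2\}$ is valid in degree 1 for every $\sigma$-bounded $N$.*

**Proof.** Let $\nu:=\max\{1/2,\sigma^2/4\}$. It suffices to prove $W_1(v,x)\le C_1(x)+\nu C_1(v)$, since replacing $x$ by $x/2$ then gives (3). Put $p_a:=(x_a-\nu v_a)_+$ and $q_a:=(v_a-x_a)_+$. For any two cells,

$$x_av_{a'}-x_ax_{a'}-\nu v_av_{a'}\le p_aq_{a'}\le p_a^2/\sigma+\sigma q_{a'}^2/4 .$$

Indeed, the left side is nonpositive if $p_aq_{a'}=0$, and otherwise it equals $p_aq_{a'}-\nu v_ax_{a'}$. Multiply by $N_{aa'}$ and sum. The interference terms of $W_1(v,x)-C_1(x)-\nu C_1(v)$ then total at most $\sum_a(p_a^2+\nu q_a^2)$.

Dropping the index, it remains to check that $p^2+\nu q^2\le x^2-xv+\nu v^2$.

- If $p=q=0$, this follows from $x\ge v$.
- If $p=0<q$, the right side minus the left is $(1-\nu)x^2+(2\nu-1)xv\ge\nu x^2$.
- If $p>0$, then $x>\nu v$. The right side minus $p^2$ is $(2\nu-1)xv+(\nu-\nu^2)v^2\ge\nu^2v^2$, while $\nu q^2\le\nu v^2/4$. $\square$

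For higher degrees, we prove an inequality for a single cell. It credits the cell for the interference that it receives and charges it for the interference that it causes. When summed over all cells, the charges will cover the credits.

**Lemma 4.5.** *Let $d\ge2$. Suppose that either (i) $M=\mu_d\Lambda_d(\sigma)$, or (ii) $\sigma\ge1$ and $M=\Lambda_d(\sigma)$. There is $\kappa>0$ such that all real numbers $v,x,I,J\ge0$ satisfy*

$$(d+1)x(v+I)^d-x(x+J)^d\le dM\Big[v(v+I)^d+\frac{(I-\kappa J)_+^{d+1}}{\sigma^{d+1}}-(v-\kappa x)_+^{d+1}\Big]. \tag{5}$$

**Proof.** Write $s:=s_d$ and $h:=s-1$. For $d\ge4$ we have $dh^2\le1$, because the first four terms of the binomial expansion give

$$(1+1/\sqrt d)^d\ge\frac{d+1}2+\frac{(d+1)(d+2)}{6\sqrt d}\ge d+1 .$$

For $m,B\ge0$ and $0\le y\le M$, define

$$t(m):=\frac{d+1-m^d}d,\qquad F(B):=\frac M{\sigma^{d+1}}\Big(1-\frac BM\Big)_+^{d+1},$$

$$\psi_M(y):=M-\frac{(M-y)^{d+1}}{M^d}=y\sum_{j=0}^d\Big(1-\frac yM\Big)^j .$$

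The function $t$ is decreasing, and $\psi_M(y)$ is nondecreasing in both $y$ and $M$. Bernoulli's inequality gives

$$t(m)\le1+\min\{1-m,1/d\},\qquad m\,t(m)\le1-(1-m)^2. \tag{6}$$

We will choose $\omega\in(0,1)$, $\varepsilon\ge0$, $B_1\ge1$, and a function $F_0$ with $0\le F_0\le F$ and $F_0(B_1)=0$, so that the following properties hold.

- **(P1)** For all $\tau\in[0,1]$ and $B\ge0$, we have $F_0(B)\ge\tau(1-B)+\varepsilon\tau(1-\tau)$ and $\omega s\big(1-\frac{\omega\tau}{d+1}\big)\le1+\varepsilon(1-\tau)$.
- **(P2)** If $\omega m\le1$ and $\omega m\le B\le B_1$, then $m\,t(m)\le B+F_0(B)-M^{-d}(B-\omega m)^{d+1}$.
- **(P3)** If $\omega m\le1$, then $m\,t(m)\le\psi_M(\omega m)$.

*Step 1: The three properties imply (5) with $\kappa=\omega/M$.* The case $v+I=0$ is trivial, so by homogeneity we may assume that $v+I=1$. Put

$$m:=x+J,\qquad t:=t(m),\qquad U:=Mv,\qquad B:=U+\omega J,\qquad D:=U-\omega x=B-\omega m .$$

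After division by $d$, inequality (5) reads

$$xt\le U+F(B)-M^{-d}D_+^{d+1}. \tag{7}$$

Suppose first that $D\le0$. If $t\le0$, there is nothing to prove. If $t\ge\omega$, then (P1) with $\tau=1$ and (6) give $U+F(B)\ge1-\omega J\ge(m-J)t=xt$. If $0<t<\omega$, take $\tau:=t/\omega$. We have

$$m=s\Big(1-\frac{dt}{d+1}\Big)^{1/d}\le s\Big(1-\frac t{d+1}\Big),$$

so the two parts of (P1) give

$$U+F(B)\ge\tau\big(1+\varepsilon(1-\tau)\big)-tJ\ge\tau\omega m-tJ=xt .$$

Suppose next that $D>0$. The function $g(z):=z-M^{-d}z^{d+1}$ is concave and nonnegative on $[0,M]$, and (7) becomes

$$x(t-\omega)\le g(D)+F(B).$$

We may assume that $t>\omega$, so that $\omega x\le\omega m\le1$ by (6). If $B\le B_1$, then (P2) gives $g(D)+F_0(B)\ge m(t-\omega)\ge x(t-\omega)$.

If $B>B_1$, then $B_1-\omega m<D\le M-\omega x$. At the endpoints of this interval, (P2) and (P3) give

$$g(B_1-\omega m)\ge m(t-\omega),\qquad g(M-\omega x)=\psi_M(\omega x)-\omega x\ge x(t(x)-\omega).$$

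Both values are at least $x(t-\omega)$. By concavity, so is $g(D)$.

*Step 2: Case (i).* Write $\mu:=\mu_d$. Choose $\varepsilon:=0$, $B_1:=\mu$, and $F_0(B):=(\mu-B)_+$. Let $\omega$ be $1/\sqrt3$ for $d=2$, $5/8$ for $d=3$, and $2/3$ for $d\ge4$.

For $B\le M$, inserting $q=(1-B/M)/\sigma$ in (4) gives $B+F(B)\ge M/\Lambda_d(\sigma)=\mu$. Since $M\ge\mu$, it follows that $F\ge F_0$. Property (P1) holds because $\omega s\le1$.

Again because $M\ge\mu$, both (P2) and (P3) follow from

$$m\,t(m)\le\psi_\mu(\omega m)\qquad\text{for }\omega m\le1. \tag{8}$$

The left side is largest at $m=1$ and the right side is nondecreasing, so it suffices to consider $0<m\le1$. With $y:=1-\omega m/\mu$, inequality (8) is equivalent to $\omega\sum_{j=0}^dy^j\ge t(m)$.

For $d=2$, the difference of these two sides is $(\sqrt3-\frac32)-\frac34m+(\frac12+\frac{\sqrt3}{16})m^2$. It is positive, since its discriminant $(45-26\sqrt3)/16$ is negative.

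For $d=3$, the function $\omega\sum_jy^j$ is convex in $m$. Its tangent at $m=1$ shows that it is at least $1.08+0.86(1-m)\ge1+\min\{1-m,1/3\}$, and (6) applies.

Now let $d\ge4$. If $y\ge1/2$, then $\omega\sum_jy^j\ge31/24>5/4\ge t(m)$. Otherwise, write $y=w+z$, where $w:=1-2/(3\mu)$ and $z:=2(1-m)/(3\mu)$. Since $\binom{d+1}2 2^{1-d}\le5/4$, Taylor's theorem gives

$$y^{d+1}\le w^{d+1}+(d+1)w^dz+\tfrac54z^2\le w^{d+1}+\tfrac14(d+1)^2w^{2d}+\tfrac94z^2 .$$

We have $w\le(1+3^{-d})/3\le0.34$, $w^d\le1.06\cdot3^{-d}$, and $(d+1)^23^{-d}\le25/81$. The first two terms on the right therefore sum to at most $0.45\cdot3^{-d}\le(\mu-1)/\mu$. Hence $\mu y^{d+1}\le\mu-1+(1-m)^2$. This says that $\psi_\mu(\omega m)\ge1-(1-m)^2$, and (8) follows from (6).

*Step 3: Case (ii).* Put $k:=(d+1)h$. We need three elementary facts:

$$k\ge2,\qquad kh\le2,\qquad kdh^2\le k+1. \tag{9}$$

The first holds because convexity of $\ln(1+1/j)$ gives $d+1=\prod_{j=1}^d(1+1/j)\ge(1+\frac2{d+1})^d$. The other two follow from $dh^2\le1$ if $d\ge4$, and from $dh^2<1.08$ and $k<2.4$ if $d\in\{2,3\}$.

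Choose $\varepsilon:=1/(k+1)$, $\omega:=1-\varepsilon$, $B_1:=1+\varepsilon$, and

$$F_0(B):=\max_{0\le\tau\le1}\big\{\tau(1-B)+\varepsilon\tau(1-\tau)\big\}.$$

This function vanishes for $B\ge B_1$, and

$$B+F_0(B)=1+\frac{(B-\omega)_+^2}{4\varepsilon}\qquad\text{for }B\le B_1. \tag{10}$$

Since $\sigma\ge1$, we have $M\ge\Lambda_d(1)=1+d\varepsilon$, and also $M\ge\Lambda_1(1)=4/3$.

To prove $F\ge F_0$, suppose first that $\sigma^{d+1}\le d+1$. We may assume that $B\le M$. With $q:=(1-B/M)/\sigma$,

$$\begin{aligned}F(B)+\tau B&=M(\tau-\tau\sigma q+q^{d+1})\ge M\big(\tau-\beta_d(\tau\sigma)^{1+1/d}\big)\\&=\tau+(M-1)\,\tau\,(1-\tau^{1/d})\ge\tau+\varepsilon\tau(1-\tau).\end{aligned}$$

The last step uses $1-\tau^{1/d}\ge(1-\tau)/d$. For $\sigma^{d+1}\ge d+1$, we have $F(B)=(1-B/\sigma^{d+1})_+^{d+1}$, which is nondecreasing in $\sigma$. Thus $F\ge F_0$ for all $\sigma\ge1$.

The first part of (P1) holds by definition. Its second part is affine in $\tau$. It reduces to $kh\le2$ at $\tau=0$ and to $kdh^2\le k+1$ at $\tau=1$, so it follows from (9).

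For (P2), let $D:=B-\omega m$. Then $0\le D\le1+\varepsilon$ and $D\le(B-\omega)_++\omega(1-m)$. Since $4\varepsilon+\omega^2=(1+\varepsilon)^2$, the Cauchy–Schwarz inequality gives

$$D^2\le(1+\varepsilon)^2\Big[\frac{(B-\omega)_+^2}{4\varepsilon}+(1-m)^2\Big].$$

Moreover, $(1+\varepsilon)^3\le(1+2\varepsilon)^2\le M^2$, so $(1+\varepsilon)^{d+1}\le M^d$. Hence $M^{-d}D^{d+1}$ is at most the bracket. Together with (6) and (10), this proves (P2).

For (P3), it again suffices to consider $m\le1$. Using $\omega\ge2/3$, $M\ge4/3$, and (6),

$$\psi_M(\omega m)\ge\frac{2m}3\sum_{j=0}^2\Big(1-\frac m2\Big)^j=2m-m^2+\frac{m^3}6\ge m\,t(m).\qquad\square$$

Roughgarden (2003) showed that two parallel links are the worst case for separable costs. The next theorem gives the junction a similar role under interference.

**Theorem 4.6.** *Consider the games of degree $d$ with a $\sigma$-bounded interference matrix, where $\sigma>0$, and write $\Lambda:=\Lambda_d(\sigma)$.*

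*(a) For all $\lambda\ge1$, we have $\varphi_{\mu_d\Lambda}(\lambda)\le\Phi(\lambda)\le\varphi_\Lambda(\lambda)$. In particular, the price of anarchy lies between $\Pi_d(\Lambda)$ and $\mu_d^d\,\Pi_d(\Lambda)$, and the pseudo-approximation factor lies between $R_d(\Lambda)$ and $\mu_dR_d(\Lambda)$.*

*(b) If $d\ge2$ and $\sigma\ge1$, or if $d=1$ and $\sigma\ge\sqrt2$, then $\Phi=\varphi_\Lambda$. The price of anarchy is exactly $\Pi_d(\Lambda)$, and the pseudo-approximation factor is exactly $R_d(\Lambda)$.*

**Proof.** The junction gives $\Phi\le\varphi_\Lambda$.

For the converse, we first show that the numbers $M$ of Lemma 4.5 are valid in degree $d$. Apply (5) to every cell $a$, with $I=(Nv)_a$ and $J=(Nx)_a$. Let $z_a:=(v_a-\kappa x_a)_+$, so that $(I-\kappa J)_+\le(Nz)_a$. Hölder's inequality and the row and column sums give

$$\sum_a(Nz)_a^{d+1}\le\sigma^d\sum_{a,a'}N_{aa'}z_{a'}^{d+1}\le\sigma^{d+1}\sum_az_a^{d+1}. \tag{11}$$

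The last two terms of (5) therefore have a nonpositive sum over the cells, and (3) follows.

For (a), this argument and Lemma 4.4 show that $\mu_j\Lambda_j(\sigma)$ is valid in every degree $j$. The sequence $\beta_j\mu_j$ is increasing. Its first four terms are $0.5$, $0.513\ldots$, $0.531\ldots$, and $0.538\ldots$, and for $j\ge4$ we have $\ln(\beta_{j+1}/\beta_j)\ge(j+1)^{-2}\ge\mu_j-1$. Hence Lemma 4.1 applies with $M=\mu_d\Lambda$. The remaining claims hold because, as functions of $\ln M$, the functions $\ln\Pi_d$ and $\ln R_d$ have slopes at most $d$ and 1, respectively.

For (b) with $d=1$, Lemma 4.4 shows that $\Lambda=\sigma^2$ is valid. For $d\ge2$, the number $\Lambda_j(\sigma)\le\Lambda$ is valid in each degree $2\le j\le d$. In degree 1,

$$\beta_1\max\{2,\sigma^2\}=\max\{1/2,\sigma^2/4\}\le\beta_d\Lambda,$$

because $\beta_2\Lambda_2(1)>1/2$ and $\Lambda\ge\sigma^2$. In both cases, Lemma 4.1 applies with $M=\Lambda$. $\square$

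The theorem exhibits three regimes. Let $\alpha_d:=1/(1-\beta_d)$ be the separable price of anarchy.

- For fixed $0<\sigma<1$, we have $1/\Lambda=1-\sigma+\sigma(\ln d+O(1))/d$. The price of anarchy is therefore $\Theta\big((1-\sigma)^{-d}d^{-\sigma/(1-\sigma)}\big)$. Moreover, $R_d(\Lambda)\to1+1/(1-\sigma)$. This proves the lower bound of Corollary 3.2, and letting $\sigma\uparrow1$ proves its claim for $\sigma\ge1$.
- For $\sigma=1$ and $d\ge3$, the price of anarchy is exactly $\alpha_d^{\,d}$, and the pseudo-approximation factor is exactly $\alpha_d$.
- For fixed $\sigma>1$ and large $d$, they are exactly $\sigma^{d(d+1)}$ and $\sigma^d$.

The table gives the values for $d=4$, the degree commonly used in traffic models.

| $\sigma$ | 0 | 0.25 | 0.5 | 0.75 | 1 | 2 |
|---|---|---|---|---|---|---|
| Price of anarchy | 2.15 | 2.44–2.47 | 3.22–3.28 | 6.48–6.65 | 21.39 | $2^{20}$ |
| Pseudo-approximation factor | 1.53 | 1.59–1.60 | 1.69–1.70 | 1.85–1.86 | 2.15 | 16 |

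The lower bounds cannot be avoided by selecting a better equilibrium. Let $q$ attain (4), and consider the game of Lemma 4.2 on the junction. If a fraction $z<1$ of the players uses the first strategy, cell 1 has load $\ell=z+(1-z)\xi\in(z,1]$. The second strategy is then more expensive than the first by

$$(1/\Lambda-\xi)(1-\ell^d)+q^{d+1}(\ell^d-z^d)>0 .$$

The equilibrium is therefore unique.

Nor do the lower bounds depend on consumption rates. The following layered construction is in the spirit of Caragiannis et al. (2011).

**Corollary 4.7.** *Theorem 4.6 and Corollary 3.2 remain true, for $\sigma>0$, if every strategy is a single resource consumed at rate 1.*

**Proof.** Let $f(t)=t^d$, let $q$ attain (4), and put $p:=1-\sigma q$. Level $i=0,\dots,L$ consists of $n_i:=\lceil nq^{-i(d+1)}\rceil$ junctions, and $n_{-1}=n_{L+1}=0$. Type $i=0,\dots,L+1$ has mass $q^i(n_ip+n_{i-1})$, and is omitted if this is zero. Its players may use any minor road of level $i$, any major road of level $i-1$, or a resource of constant cost $q^{id}$.

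Place mass $pq^i$ on each minor road and $q^{i+1}$ on each major road of level $i$. All options of type $i$ then cost $q^{id}$, so this is an equilibrium. Its cost is $(L+1)n/\Lambda+o(n)$ as $n\to\infty$.

In the enlarged game, let $\xi:=\min\{1/(s_d\lambda),1/\Lambda\}$. Spread a fraction $\xi\Lambda$ of each type $i=1,\dots,L$ evenly over its minor roads, and send everyone else to the constant resources. Each of these types pays $n\varphi_\Lambda(\lambda)/\Lambda+o(n)$. The remaining types together pay $\lambda n/\Lambda+o(n)$. Letting $n\to\infty$ and then $L\to\infty$ gives $\Phi\le\varphi_\Lambda$. $\square$

### 4.2. Interference graphs

In a simple model of a wireless network, neighboring cells interfere fully and distant cells not at all. Then $N$ is the adjacency matrix of an undirected graph $G$, and we can solve the problem for each graph separately. Define

$$\Gamma_d(G):=\max\frac{\sum_{a\in P}\ell_a(v)^{d+1}}{\sum_av_a^{d+1}},$$

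where $P$ ranges over independent sets and $v\ge0$ over nonzero vectors with independent support. If $G$ has an edge, then $\Gamma_d(G)^{1/(d+1)}$ is the largest $(d+1)$-operator norm of a biadjacency matrix of an induced bipartite subgraph.

The proof below replaces arbitrary utilization vectors by vectors with independent support, as Motzkin and Straus (1965) did for quadratic forms. It uses a weighted version of the random-order proof of the Caro–Wei bound (see Alon and Spencer, 2016).

**Theorem 4.8.** *Games of degree $d$ whose interference matrix is the adjacency matrix of $G$ satisfy $\Phi=\varphi_{\Gamma_d(G)}$. Their price of anarchy is $\Pi_d(\Gamma_d(G))$, and their pseudo-approximation factor is $R_d(\Gamma_d(G))$.*

**Proof.** If $v$ has independent support, then $C_d(v)=\sum_av_a^{d+1}$. Lemma 4.2 thus gives $\Phi\le\varphi_{\Gamma_d(G)}$.

For the converse, let $v,x\ge0$ be arbitrary. Give each cell with $v_a>0$ an independent exponential clock of rate $v_a$. Put $\hat v_a:=\ell_a(v)$ if the clock of $a$ rings before those of all its neighbors, and $\hat v_a:=0$ otherwise. The first event has probability $v_a/\ell_a(v)$. The random vector $\hat v$ has independent support, and

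$$\mathbb E\,\hat v=v,\qquad\mathbb E\sum_a\hat v_a^{\,j+1}=C_j(v).$$

Construct $\hat x$ from $x$ in the same way, independently of $\hat v$. By the inequalities of Jensen and Young,

$$\begin{aligned}(j+1)W_j(v,x)&\le\mathbb E\sum_a(j+1)\,\hat x_a\,\ell_a(\hat v)^j\\&\le\mathbb E\sum_{a:\hat x_a>0}\big(\hat x_a^{\,j+1}+j\,\ell_a(\hat v)^{j+1}\big)\le C_j(x)+j\,\Gamma_j(G)\,C_j(v).\end{aligned}$$

Hence $\Gamma_j(G)$ is valid in degree $j$.

Finally, let $j\le d$ and $\rho:=(j+1)/(d+1)$. The vector $v'$ with entries $v_a^\rho$ satisfies $\ell_a(v')\ge\ell_a(v)^\rho$, by subadditivity of $t^\rho$. It follows that $\Gamma_j(G)\le\Gamma_d(G)$, and Lemma 4.1 completes the proof. $\square$

As an illustration, consider finite regions of the hexagonal cell layout. An independent set contains at most three cells of any closed neighborhood, so the argument of (11) gives $\Gamma_d\le3^{d+1}$. Conversely, color the layout properly with three colors. Let $v$ be the indicator vector of one color class, and let $P$ be another. Every interior cell of $P$ has load 3, so $\Gamma_d$ approaches $3^{d+1}$ on large hexagonal regions.

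Over all regions and all strategy sets, the price of anarchy is therefore exactly $3^{d(d+1)}$, and the pseudo-approximation factor is exactly $3^d$. For affine costs, the values are 9 and 3. The cost matrix here is symmetric but not positive semidefinite. With both properties, the values would be at most $4/3$ and $5/4$ (Chau and Sim, 2003; Correa et al., 2008).

## 5. Discussion and concluding remarks

Neither the common congestion function nor the bound on both row and column sums can simply be dropped. Suppose that the cells of a junction have costs $w(x_1+\sigma x_2)$ and $x_2$. Let a unit mass choose between cell 2 at rate 1 and cell 1 at rate $1/(w\sigma)$. There is an equilibrium of cost 1, while a mass $\lambda$ can be served at cost $\lambda^2/(w\sigma^2)$, which vanishes as $w\to\infty$. If only row sums are bounded, one major road can delay $n$ minor roads, and Lemma 4.2 applies with $M=n\sigma^{d+1}$. If only column sums are bounded, $n$ major roads can delay one minor road, which gives $M=n^d\sigma^{d+1}$.

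Requiring symmetric interference does not improve Corollary 3.2. For $\sigma<1$, join a center to $n$ leaves with weights $\sigma/n$. Put mass $q<1$ on each leaf and $1-\sigma q$ on the center. For large $n$, the center has load 1 and the leaves have smaller loads. Lemma 4.2 then applies with $M\to1/(1-\sigma q)$ as $d\to\infty$, and $q$ can be taken arbitrarily close to 1.

We have not determined the exact values for fixed $d\ge2$ and $0<\sigma<1$, or for $d=1$ and $0<\sigma<\sqrt2$. In these ranges, Theorem 4.6 leaves a gap of at most $\mu_d^d$ in the price of anarchy. It also remains to see how much the bounds of Section 4.2 improve when each player can choose only among nearby cells.
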